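\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\prb{\mathbb{P}}
\newcommand\tr{\operatorname{tr}}
\newcommand\rms{\operatorname{rms}}
\newcommand\Mul{\mathsf{M}}
\newcommand\Sol{\mathsf{S}}
\newcommand\Wal{\mathsf{W}}
\newcommand\Rel{\mathsf{R}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Unbiased smoothing on connection graphs\\ with optimal relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct an unbiased estimator for Tikhonov smoothing on a graph with a unitary connection of any rank. It accesses the graph through random walk steps only. If $K$ is the smoothing operator, the average of $m$ multi-type spanning forests has variance $\frac1m\langle g,(K-K^2)g\rangle$. For the normalized Laplacian we obtain $\frac1m\langle g,(K^2-K^3)g\rangle$, in the time of $\mathcal O(m)$ forests plus polylogarithmically many. The error is then small \emph{relative to the smoothed signal} for every input, and the cost of this guarantee drops by a factor $1/q$, where $q\le1$ is the regularization parameter. We prove that the leading term of this cost is optimal on every graph, up to a constant.
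\end{abstract}

\noindent\textbf{Keywords:} connection Laplacian, graph smoothing, Monte-Carlo, spanning forests, sublinear algorithms, Cram\'er--Rao bound

\section{Introduction}
\label{sect:intro}

Denoising is a basic operation of graph signal processing \cite{shuman}. Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none of them isolated, with weights $w_e>0$ and degrees $d_v$. A signal assigns a vector of $\C^r$ to each node. Neighbouring vectors are compared through a \emph{unitary connection} \cite{singer}: each oriented edge $e=(u,v)$ carries a unitary matrix $\psi_e$, and the reversed edge carries $\psi_e^*$. The connection Laplacian $L$ is defined by
\[
f^*Lf=\sum_{e=(u,v)}w_e\,|f(v)-\psi_ef(u)|^2,
\]
with one orientation per edge. For $r=1$ it is the magnetic Laplacian. Given parameters $q_v>0$, let $Q$ and $D$ be the diagonal matrices of the $q_v$ and the $d_v$. Throughout, $\langle x,y\rangle=x^*Qy$ and $\|x\|^2=\langle x,x\rangle$, while $|\cdot|$ is the Euclidean norm. Smoothing a signal $g$ means minimizing $\|f-g\|^2+f^*Lf$. The solution is
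\[
f_o=Kg,\qquad K=(I+\Delta)^{-1},\qquad \Delta=Q^{-1}L .
\]

If all the edges can be read, $f_o$ can be approximated in time nearly linear in $|E|$ \cite{klpss}. Monte-Carlo methods are of interest when the graph is dense, or is only available through local queries. Extending \cite{pilavci}, Jaquard, Fanuel, Amblard, Bardenet, Barthelm\'e and Tremblay \cite{source} showed for $r=1$ that transporting $g$ along a random \emph{multi-type spanning forest} (MTSF, \cite{fb22}) gives an unbiased estimator of $f_o$. The forest can be drawn with random walks if the holonomy of every cycle has nonnegative real part. Later work studied the variance and gave a Feynman--Kac formula \cite{jabt}, determined the running time of the sampler \cite{fb24}, and treated signed graphs \cite{sunzhang}.

Among the estimators of \cite{source} that do not read every edge, the most accurate is the Rao--Blackwellized one, $\overline f$. The average of $m$ copies of $\overline f$ has mean squared error
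\begin{equation}
\label{eq:forest}
\tfrac1m\langle g,(K-K^2)g\rangle=\tfrac1m\langle f_o,\Delta f_o\rangle
\end{equation}
(see Appendix \ref{app:forest}). On an eigenvector of $\Delta$ with eigenvalue $\lambda$, this is $\lambda/m$ times $\|f_o\|^2$. So the more a signal is attenuated, the worse its relative error is. Take $Q=qD$, which is the normalized Laplacian used for ranking in \cite{source}. The largest eigenvalue of $\Delta$ is then at least $1/q$. On \emph{every} graph, a mean squared error $\varepsilon\|f_o\|^2$ thus takes at least $1/(q\varepsilon)$ forests for some signals.

Other sampling methods do not remove this loss. Solving the system on a spectral sparsifier \cite{ss,calandriello} controls the error in the energy norm, and converting to $\|\cdot\|$ loses a condition number again. The sublinear solvers of \cite{akp,flp,kwy} estimate one coordinate or one linear form, at a cost polynomial in $1/q$.

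We show that the loss can be avoided. For $Q=qD$, our unbiased estimator has mean squared error at most
\[
\tfrac1m\langle g,(K^2-K^3)g\rangle\ \le\ \tfrac1m\|f_o\|^2,
\]
and costs as much as $\mathcal O(m)$ forests, plus polylogarithmically many. The variance \eqref{eq:forest} is thus filtered once more by $K$. The result holds in every rank, needs no condition on the cycles, and has a version for every $Q$. On unweighted $d$-regular graphs with $Q=qI$ and $q\le1$, it brings the cost of relative accuracy from at least $nd/(q\varepsilon)$ down to about $n/(q\varepsilon)$.

Several ingredients are borrowed. Sampling in proportion to squared magnitudes goes back to \cite{fkv}, and correcting a Monte-Carlo estimate from its residual is Halton's idea \cite{halton}. Residuals updated by unbiased samples appear in randomized push algorithms \cite{agp}. Our sampling rates are calibrated as in \cite{ss,klmms}. Our first lower bound uses the argument of van Trees \cite{gilllevit}, and is close in spirit to the instance-dependent bounds for Markov chains in \cite{khamaru,mou}. What is new is a variance bound for sampled products in terms of $\tr(K-K^2)$, a multiscale scheme that keeps the vectors being multiplied of the size of $f_o$, and the matching lower bounds.

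Section \ref{sect:process} describes the sampling process, and Section \ref{sect:estimators} contains the estimator and the main theorem. Section \ref{sect:cost} deals with optimality. Background is collected in Appendix \ref{app:defs} and the proofs in Appendices \ref{app:process}, \ref{app:estimators} and \ref{app:cost}.

\section{A Poisson process over the edges}
\label{sect:process}

We access the graph through \emph{steps} of the continuous-time random walk. A step at $v$ returns an exponential holding time of rate $d_v$ and, independently, an edge $e\ni v$ with probability $w_e/d_v$, together with $\psi_e$. The MTSF sampler works in this model: it makes $v$ a root when an exponential clock of rate $q_v$ rings first. Steps and arithmetic operations have unit cost, and implied constants depend on $r$ only. We are given $V$, $Q$, $g$ and a number
\[
\kappa\ \ge\ \max_v\,(1+d_v/q_v).
\]
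Put $\ell=\log(2n\kappa)$, let $\gamma_v$ be the trace of the diagonal block $[(L+Q)^{-1}]_{vv}$, and define
\[
T=\sum_v(d_v+q_v)\gamma_v,\qquad \tau=\tr K=\sum_vq_v\gamma_v,\qquad \nu=\tr(K-K^2),\qquad \beta=\frac\nu\tau\le1 .
\]
Whenever the MTSF sampler applies, \emph{$T$ is its expected number of steps} (Appendix \ref{app:forest}). We always have $\tau\le T\le\kappa\tau$. If $Q=qD$ and $\kappa=1+1/q$, then $T=\kappa\tau$.

Choose \emph{exposures} $t_v>0$. At each node $v$, repeat steps from $v$ until the holding times add up to more than $t_v$, and discard the last step. This takes $n+\sum_vd_vt_v$ steps on average. The edge $e=(u,v)$ is returned $N_e$ times, where the $N_e$ are independent Poisson variables with means $w_et_e$, and $t_e=t_u+t_v$. Write $B_ex=x(v)-\psi_ex(u)$, and let $B_e^\dagger=Q^{-1}B_e^*$ be the adjoint of $B_e$. Then
\[
\Delta_t=\sum_e\frac{N_e}{t_e}B_e^\dagger B_e\qquad\text{has expectation}\qquad\Delta=\sum_ew_eB_e^\dagger B_e .
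\]
For a positive semidefinite operator $M$, write $\|x\|_M^2=\langle x,Mx\rangle$.

\begin{prop}
\label{prop:product}
Fix $x\neq0$ and $a>0$, and let $\xi=(\Delta_t-\Delta)x$.
\begin{itemize}
\item[a)] If $t_v\ge a\gamma_v$ for all $v$, then $\E\|\xi\|_K^2\le\frac2a\|x\|_\Delta^2$.
\item[b)] If $t_v\ge a|x(v)|^2/\|x\|^2$ for all $v$, then $\E\|K\xi\|^2\le\frac{2\nu}a\|x\|^2$.
\end{itemize}
\end{prop}

The exposures in a) are proportional to those of a forest, and the bound involves the energy of $x$, as \eqref{eq:forest} does. In b) the exposures follow the signal, and the energy disappears.

From this process we derive three subroutines. Fix a parameter $\sigma\in[1,\kappa]$, which can be taken equal to $1$ on a first reading, and set
\[
U=\sigma T+\kappa\tau,\qquad A_s=\Delta+sI .
\]

\begin{prop}
\label{prop:routines}
For $k,s\ge1$ there are randomized procedures with the following properties, for all inputs.
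\begin{itemize}
\item[a)] \emph{(Product.)} $\Mul_k(x)=\Delta x+\xi$, where $\E\xi=0$,
\[
\E\|\xi\|_K^2\le\frac{\|x\|_\Delta^2}{k\sigma}\qquad\text{and}\qquad\E\|K\xi\|^2\le\frac{\beta\|x\|^2}k .
\]
Its expected time is $\mathcal O(kU)+T\ell^{\mathcal O(1)}$.
\item[b)] \emph{(Rough solve.)} $\E\|\Sol_s(y)-A_s^{-1}y\|_{A_s}^2\le\frac1{16}\|A_s^{-1}y\|_\Delta^2$. Its expected time is $T\ell^{\mathcal O(1)}$.
\item[c)] \emph{(Walks.)} $\E\,\Wal(y)=Ky$ and $\E\|\Wal(y)\|^2\le\kappa\|y\|^2$. Its expected time is $\mathcal O(n)$.
\end{itemize}
\end{prop}

Every call to a subroutine uses fresh randomness.

\section{Estimators with relative error}
\label{sect:estimators}

Suppose that $Ky$ remains to be estimated. For any vector $x$, we may add $x$ to the output and replace $y$ by $y-x-\Mul_k(x)$. This creates an error $-K\xi$, which is centered however $x$ was chosen. In particular $x$ may come from the biased solver $\Sol_s$.

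To benefit from Proposition \ref{prop:product}b), the vectors $x$ must have norms comparable to that of the solution. The obvious choice $x=\Sol_1(y)$ does not guarantee this, because an error that is small in the energy norm can be large compared with $\|Ky\|$. We therefore treat the high frequencies first, by lowering the shift $s$ gradually.

Let $i_*=\lceil\log_2(2\kappa)\rceil$ and $s_i=2^{i_*-i}$. Let $\eta=\frac1{100(i_*+1)}$, $k=3/\eta^2$ and $J=\lceil\log_4(32\kappa^4/\eta^2)\rceil$. On input $b$, put $y_0=b$ and do the following for $i=0,\dots,i_*$, with $s=s_i$.
\begin{itemize}
\item[a)] Set $\rho_0=y_i$. For $0\le j<J$, set $x_j=\Sol_s(\rho_j)$ and $\rho_{j+1}=\rho_j-sx_j-\Mul_k(x_j)$.
\item[b)] Set $X_i=\sum_{j<J}x_j$ and $y_{i+1}=\rho_J+(s-1)X_i$.
\end{itemize}
The output is $\Rel(b)=\sum_iX_i+\Wal(y_{i_*+1})$.

\begin{prop}
\label{prop:coarse}
For every $b$, the estimator $\Rel(b)$ is computed in expected time $U\ell^{\mathcal O(1)}$ and satisfies
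\[
\E\,\Rel(b)=Kb,\qquad\E\|\Rel(b)-Kb\|^2\le\tfrac1{16}\|Kb\|^2 .
\]
\end{prop}

Averaging copies of $\Rel(g)$ would multiply the cost by logarithms, and would not exploit the smoothness of $f_o$. Instead we refine an estimate repeatedly. At each round we split it into a smooth part and a rough part, so that each part benefits from one of the two bounds on $\Mul_k$. Given $m\ge1$, let $j_*=\lceil\log_4(16rn\kappa^3m)\rceil$ and $k_j=40(1+m2^{j-j_*})$. Start from $f_0=g$, and for $j=1,\dots,j_*$ compute
\begin{equation}
\label{eq:refine}
\begin{aligned}
h&=\Sol_\sigma(\sigma f_{j-1}),\\
b&=g-f_{j-1}-\Mul_{k_j}(h)-\Mul_{k_j}(f_{j-1}-h),\\
f_j&=f_{j-1}+\Rel(b).
\end{aligned}
\end{equation}
Our estimator is $\check f=f_{j_*}$.

\begin{thm}
\label{thm:main}
For every graph, unitary connection, $Q$ and $g$, and for all $m\ge1$ and $\sigma\in[1,\kappa]$, we have $\E\check f=f_o$ and
\[
\E\|\check f-f_o\|^2\ \le\ \frac1m\,\min\Big\{\big\langle f_o,\Delta(\Delta+\sigma I)^{-1}f_o\big\rangle,\ \ \beta\|f_o\|^2\Big\}.
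\]
The expected running time, steps included, is $\mathcal O\big((\sigma T+\kappa\tau)(m+\ell^{\mathcal O(1)})\big)$.

In particular, if $Q=qD$, $\kappa=1+1/q$ and $\sigma=1$, the variance is at most $\frac1m\langle g,(K^2-K^3)g\rangle$ and the time is $\mathcal O\big(T(m+\ell^{\mathcal O(1)})\big)$.
\end{thm}

To compare with \eqref{eq:forest} for a general $Q$, take $\sigma=\kappa\tau/T$. Once $m$ exceeds the polylogarithmic term, the cost is that of $\mathcal O(m\sigma)$ forests. At frequency $\lambda$, the relative variance of $m\sigma$ forests is $\frac\lambda{m\sigma}$, and ours is at most $\frac\lambda{m(\lambda+\sigma)}$. Up to a constant, $\check f$ is then never worse than $\overline f$, and it gains a factor $1+\lambda/\sigma$.

\section{The cost of relative accuracy}
\label{sect:cost}

Call an estimator $X$ \emph{$\varepsilon$-accurate} if $\E\|X-f_o\|^2\le\varepsilon\|f_o\|^2$ for every $g$. This is the relevant notion when the output is normalized afterwards, as in the power iteration that \cite{source} uses for ranking.

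\begin{cor}
\label{cor:relative}
Let $0<\varepsilon\le1$ and $\sigma=1$. For $m=\max(1,\beta/\varepsilon)$, the estimator $\check f$ is unbiased and $\varepsilon$-accurate, with expected time
\[
\mathcal O\Big(\frac{\kappa\,\tr(K-K^2)}\varepsilon\Big)+\kappa\tau\,\ell^{\mathcal O(1)} .
\]
On an unweighted $d$-regular graph with $Q=qI$ and $q\le1$, the choice $m=1/\varepsilon$ gives $\varepsilon$-accuracy in expected time $\mathcal O\big(\frac nq(\frac1\varepsilon+\log^{\mathcal O(1)}\frac nq)\big)$, whatever the degree and the connection.
\end{cor}

\subsection{Lower bounds}

The first bound holds on each graph separately. The estimator may know everything but the weights, on which it gets information through steps only. It may choose its steps adaptively, in view of $g$.

\begin{prop}
\label{prop:lower}
Fix a graph with weights $w^0$, a connection and $Q$. Let $\kappa_0=\min_vd_v/q_v$ and $\nu=\tr(K-K^2)$, both computed at $w^0$. Suppose that, for all weights in a neighbourhood of $w^0$ and all $g$, an estimator is unbiased, is $\varepsilon$-accurate and makes at most $N$ steps on average. Then
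\[
N\ \ge\ \frac{\pi}{4r}\cdot\frac{\kappa_0\,\nu}\varepsilon .
\]
For a family of possibly biased estimators satisfying the other assumptions on a fixed neighbourhood, $\liminf_{\varepsilon\to0}\varepsilon N\ge\frac\pi{4r}\kappa_0\nu$.
\end{prop}

The estimator of Corollary \ref{cor:relative} meets these assumptions once $\kappa$ and $m$ are doubled. Hence, for $Q=qD$ with $q\le1$, the optimal number of steps on every graph is
\[
\Theta\Big(\frac{\tr(K-K^2)}{q\,\varepsilon}\Big),
\]
up to an additive term $T\ell^{\mathcal O(1)}$ that does not depend on $\varepsilon$.

In Proposition \ref{prop:lower}, $Q$ stays fixed while the weights vary, so the degrees are not revealed. The second bound concerns the worst case, but it allows full knowledge of the weighted graph and direct access to the edges.

\begin{prop}
\label{prop:worst}
Let $q\le1$, $qd\ge400$ and $\varepsilon\le1/(200qd)$. Let $G$ be a disjoint union of unweighted cliques of size $d+1$, with $r=1$ and $Q=qI$. Any algorithm, biased or not, that is $\varepsilon$-accurate for all connections with values $\pm1$ reads at least $nd/4$ of these values on average, for some such connection.
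\end{prop}

Taking $\varepsilon\le10^{-5}$ and $d=\lfloor1/(200q\varepsilon)\rfloor$ shows that the term $n/(q\varepsilon)$ in Corollary \ref{cor:relative} cannot be improved.

\subsection{Discussion}

Forests are drawn without looking at $g$, whereas $\check f$ concentrates its steps where the current iterate is large. As a result $\check f$ is not linear in $g$, and its samples are specific to one signal. It also needs the bound $\kappa$, and it calls a linear solver on sampled subgraphs. The time of these calls is included in Theorem \ref{thm:main}. The choice $m=1/\varepsilon$ always gives $\varepsilon$-accuracy, so no spectral information is required.

We have not optimized the constants or the powers of $\ell$, and we report no experiments. For small $m$ and smooth inputs, forests may well remain faster in practice.

\section{Conclusion}

For the normalized Laplacian, and at the price of a fixed polylogarithmic number of extra forests, the variance $K-K^2$ of forest smoothing can be lowered to $K^2-K^3$ without introducing bias. This determines, graph by graph, the leading cost of smoothing with a relative error. Two questions remain: the exact size of the additive term, and the optimal cost when the ratios $d_v/q_v$ are very uneven, where our bounds differ by the factor $\kappa/\kappa_0$.

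\appendix

\section{Technical background}
\label{app:defs}

\subsection{Elementary bounds}

Adjoints and the order $\preceq$ on operators refer to $\langle\cdot,\cdot\rangle$. Since $x^*Lx\le2x^*Dx$, the spectrum of $\Delta$ lies in $[0,2\kappa-2]$. Thus $sI\preceq A_s\preceq2\kappa sI$ and $A_s^{-1}\preceq K\preceq I$ for $s\ge1$. Testing $\Delta$ on signals supported at one node shows that its largest eigenvalue is at least $\max_vd_v/q_v$.

Let $\gamma_v^{(s)}=\tr[(L+sQ)^{-1}]_{vv}$. A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. With the monotonicity of inversion, this gives
\begin{equation}
\label{eq:range}
\frac r{\kappa sq_v}\le\frac r{d_v+sq_v}\le\gamma_v^{(s)}\le\frac r{sq_v},\qquad\gamma_v^{(s)}\le\min\big(\gamma_v,\,2\gamma_v^{(2s)}\big).
\end{equation}
In particular $\tau\le rn\le T$. By Cauchy--Schwarz, $|x(v)|^2\le\gamma_v^{(s)}\|x\|_{A_s}^2$. For $e=(u,v)$ we deduce the first inequality below, and the second follows by duality:
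\begin{equation}
\label{eq:leverage}
|B_ex|^2\le2(\gamma_u^{(s)}+\gamma_v^{(s)})\|x\|_{A_s}^2,\qquad
\|B_e^\dagger z\|_{A_s^{-1}}^2\le2(\gamma_u^{(s)}+\gamma_v^{(s)})|z|^2 .
\end{equation}

\subsection{Two external results}
\label{app:external}

The first is \cite[Theorem 3.6]{tropp}: for independent random self-adjoint matrices $Z_e$ and $\theta>0$,
\begin{equation}
\label{eq:tropp}
\prb\Big(\lambda_{\max}\Big(\sum_eZ_e\Big)\ge x\Big)\le e^{-\theta x}\tr\exp\Big(\sum_e\log\E e^{\theta Z_e}\Big).
\end{equation}

The second is \cite[Theorem 1.2]{klpss}. A Hermitian matrix $H$ with $r\times r$ blocks is \emph{block diagonally dominant} if, in each block row, the smallest eigenvalue of the diagonal block is at least the sum of the operator norms of the other blocks. If $H$ has $n$ block rows and $M$ nonzero blocks, a randomized algorithm solves systems in $H$ to relative accuracy $\delta$ in the $H$-norm, in time $(n+M)\log^{\mathcal O(1)}(n)\log(1/\delta)$.

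This applies to $Q\widetilde A$, where $\widetilde A=\Delta_t+sI$, and yields $x$ with
\begin{equation}
\label{eq:solver}
\|x-\widetilde A^{-1}b\|_{\widetilde A}\le\delta\|b\|_{\widetilde A^{-1}} .
\end{equation}
We can make \eqref{eq:solver} hold surely. The number $\chi=1+\tr\Delta_t$ bounds the condition number of $\widetilde A$. Run the solver at accuracy $\delta/\chi$ until $\|\widetilde Ax-b\|\le\delta\chi^{-1/2}\|b\|$. A successful run passes this test, and the test implies \eqref{eq:solver}.

In all our calls, $1/\delta$, $q_vt_v$ and $1/(q_vt_v)$ are at most $(2n\kappa)^{\mathcal O(1)}$. So $\chi\le(2n\kappa)^{\mathcal O(1)}(1+\sum_eN_e)$, where $\sum_eN_e$ is Poisson with polynomially bounded mean. A call therefore takes expected time $(n+\sum_vd_vt_v)\ell^{\mathcal O(1)}$.

\subsection{Variance and cost of a forest}
\label{app:forest}

These facts serve only for comparison; see also \cite{pilavci,jabt,fb24}. By its definition in \cite{source}, $\overline f=\Pi g$, where $\Pi$ is the orthogonal projection onto the signals that are parallel along the trees of the MTSF and vanish on its unicycles. Unbiasedness means $\E\Pi=K$. Hence $\E\|\Pi g\|^2=\langle g,Kg\rangle$, which gives \eqref{eq:forest}.

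In the cycle-popping description of the sampler \cite{kk,fb22}, the probability of a heap of erased cycles followed by a given MTSF is the product of their weights. The weights of the MTSFs add up to $\det(L+Q)/\prod_v(d_v+q_v)$, so those of the heaps add up to the inverse $Z$ of this number. The weight of a heap depends on $q_v$ only through one factor $1/(d_v+q_v)$ per erased step at $v$. The mean number of such steps is thus $-(d_v+q_v)\partial_{q_v}\log Z=(d_v+q_v)\gamma_v-1$. One more step is kept at each node, for a total of $T$.

\section{Proofs for Section \ref{sect:process}}
\label{app:process}

\subsection{Proof of Proposition \ref{prop:product}}

The variables $N_e/t_e$ are independent, with variances $w_e/t_e$. So for every $M\succeq0$,
\[
\E\|\xi\|_M^2=\sum_e\frac{w_e}{t_e}\|B_e^\dagger B_ex\|_M^2 .
\]
In case a), \eqref{eq:leverage} gives $\|B_e^\dagger B_ex\|_K^2\le\frac{2t_e}a|B_ex|^2$, and we sum over $e$. In case b),
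\[
\|KB_e^\dagger B_ex\|^2\le\tr(B_eK^2B_e^\dagger)\,|B_ex|^2,\qquad
|B_ex|^2\le2|x(u)|^2+2|x(v)|^2\le\frac{2t_e}a\|x\|^2 .
\]
It remains to note that $\sum_ew_e\tr(B_eK^2B_e^\dagger)=\tr(K^2\Delta)=\nu$. \qed

\subsection{Calibrating the exposures}

Put $p=10^{-4}\kappa^{-2}$ and $a=C\ell$, for a large constant $C$.

\begin{lem}
\label{lem:chernoff}
If $t_v\ge a\gamma_v^{(s)}$ for all $v$, then $\frac12A_s\preceq\Delta_t+sI\preceq\frac32A_s$ with probability at least $1-2rn\,e^{-a/32}$.
\end{lem}

\begin{proof}
Let $Y_e=A_s^{-1/2}B_e^\dagger B_eA_s^{-1/2}/t_e$ and $Z_e=\pm(N_e-w_et_e)Y_e$. We have $0\preceq Y_e\preceq\frac2aI$ by \eqref{eq:leverage}, and $\sum_ew_et_eY_e\preceq I$. For $\theta=a/8$, the inequality $e^x-1-x\le x^2$ on $[-1,1]$ gives
\[
\sum_e\log\E e^{\theta Z_e}=\sum_ew_et_e\big(e^{\pm\theta Y_e}-I\mp\theta Y_e\big)\preceq\frac{2\theta^2}aI=\frac a{32}I .
\]
Apply \eqref{eq:tropp} with $x=1/2$, for both signs.
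\end{proof}

\begin{lem}
\label{lem:pilot}
In expected time $T\ell^{\mathcal O(1)}$ one can compute numbers $\hat\gamma_v\in[\gamma_v/\kappa,\kappa\gamma_v]$ such that, with probability at least $1-p$, we have $\gamma_v\le\hat\gamma_v\le12\gamma_v$ for all $v$.
\end{lem}

\begin{proof}
We estimate $\gamma^{(s)}$ for $s=s_0,s_1,\dots,1$, the shifts of Section \ref{sect:estimators}. Every estimate is clipped to the interval $[\frac r{\kappa sq_v},\frac r{sq_v}]$ of \eqref{eq:range}, so it is within a factor $\kappa$ of the true value. Call the estimate \emph{good} if $\gamma_v^{(s)}\le\hat\gamma_v^{(s)}\le12\gamma_v^{(s)}$ for all $v$. Since $s_0\ge2\kappa$, the estimate $r/(s_0q_v)$ is good.

Given $\hat\gamma^{(2s)}$, sample with $t=2a\hat\gamma^{(2s)}$. Let $H=Q(\Delta_t+sI)$ and $\tilde\gamma_v=\tr[H^{-1}]_{vv}$. If $\hat\gamma^{(2s)}$ is good, then by \eqref{eq:range} and Lemma \ref{lem:chernoff} we have $\tilde\gamma_v/\gamma_v^{(s)}\in[\frac23,2]$ for all $v$, except with probability $2rn\,e^{-a/32}$.

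Write $H=F^*F$, where $F$ stacks $\sqrt{sQ}$ and the blocks $\sqrt{N_e/t_e}\,B_e$ of the sampled edges. If $\zeta$ is a standard complex Gaussian vector, $x=H^{-1}F^*\zeta$ is Gaussian with covariance $H^{-1}$. Draw $\lceil a\rceil$ such vectors. By the Chernoff bound for exponential variables, the following holds except with probability $rn\,e^{-\Omega(a)}$: for each $v$ the average of $|x(v)|^2$ is within $10\%$ of $\tilde\gamma_v$, and the average of $x^*Hx$ is at most $2rn$.

The solver returns vectors $x'$ with $|x'(v)-x(v)|^2\le\tilde\gamma_v\delta^2x^*Hx$. For $\delta=1/(20\sqrt{rn})$, the average of $|x'(v)|^2$ is then within a factor $2$ of $\tilde\gamma_v$. Three times this average is a good estimate, and it stays good after clipping.

For $C$ large, all the estimates are good with probability at least $1-p$. As $p\kappa\le1$, we get $\E\hat\gamma_v^{(s)}\le13\gamma_v^{(s)}\le13\gamma_v$ at every scale. The time bound follows from Appendix \ref{app:external}.
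\end{proof}

\subsection{Proof of Proposition \ref{prop:routines}}

\emph{a)} Set $\Mul_k(0)=0$. For $x\ne0$, run Lemma \ref{lem:pilot}, put $\hat\tau=\sum_vq_v\hat\gamma_v$, and return $\Delta_tx$ for the exposures
\[
t_v=4k\Big(\sigma\hat\gamma_v+\hat\tau\,\frac{|x(v)|^2}{\|x\|^2}\Big).
\]
This is unbiased for every value of $\hat\gamma$. The variable $\Lambda=\max_v\gamma_v/\hat\gamma_v$ satisfies $\E\Lambda\le1+p\kappa\le2$ and $\hat\tau\ge\tau/\Lambda$. Given $\hat\gamma$, the two parts of Proposition \ref{prop:product} apply with constants $4k\sigma/\Lambda$ and $4k\tau/\Lambda$. Taking expectations gives both bounds. Finally $\sum_vd_v|x(v)|^2\le\kappa\|x\|^2$ and $\E\hat\gamma_v\le13\gamma_v$, so $\E\sum_vd_vt_v=\mathcal O(kU)$.

\medskip
\emph{b)} Run Lemma \ref{lem:pilot}, sample with $t=a\hat\gamma$, and let $\widetilde A=\Delta_t+sI$. Put $x_o=A_s^{-1}y$ and $\xi=(\Delta_t-\Delta)x_o$, so that $\widetilde A^{-1}y-x_o=-\widetilde A^{-1}\xi$. Let $\mathcal B$ be the event that $\hat\gamma$ is not good or that $\widetilde A\not\succeq A_s/2$. For $C$ large, $\prb(\mathcal B)\le2p$.

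Outside $\mathcal B$ we have $\|\widetilde A^{-1}\xi\|_{A_s}^2\le4\|\xi\|_K^2$. By Proposition \ref{prop:product}a), this case contributes at most $\frac8a\|x_o\|_\Delta^2$ to the mean squared error.

In all cases $A_s\preceq2\kappa\widetilde A$, $\Delta_t\preceq\widetilde A$ and $I\preceq\widetilde A$. Therefore
\[
\|\widetilde A^{-1}\xi\|_{A_s}^2\le4\kappa\big(\|\Delta_tx_o\|_{\widetilde A^{-1}}^2+\|\Delta x_o\|_{\widetilde A^{-1}}^2\big)\le4\kappa\big(\|x_o\|_{\Delta_t}^2+2\kappa\|x_o\|_\Delta^2\big).
\]
Given $\hat\gamma$, the indicator of $\mathcal B$ is nonincreasing in each of the independent counts $N_e$, so its covariance with each of them is nonpositive. Thus $\E[\mathbf 1_{\mathcal B}\|x_o\|_{\Delta_t}^2]\le\prb(\mathcal B)\|x_o\|_\Delta^2$, and $\mathcal B$ contributes at most $24\kappa^2p\|x_o\|_\Delta^2$. For $C$ large we conclude that
\[
\E\|\widetilde A^{-1}y-x_o\|_{A_s}^2\le\tfrac1{100}\|x_o\|_\Delta^2 .
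\]

We define $\Sol_s(y)$ from the identity $\widetilde A^{-1}y=y/s-\widetilde A^{-1}\Delta_ty/s$, using the solver for the last term. By \eqref{eq:solver}, the additional error has squared $A_s$-norm at most $2\kappa\delta^2\|y/s\|_{\Delta_t}^2$. Since $y/s=(A_s/s)x_o$, the expectation of this quantity is at most $(2\kappa)^3\delta^2\|x_o\|_\Delta^2$. Take $\delta=\frac1{10}(2\kappa)^{-3/2}$. The triangle inequality gives the claim, because $(\frac1{10}+\frac1{10})^2\le\frac1{16}$.

\medskip
\emph{c)} We use the Feynman--Kac formula of \cite{jabt}. Run the walk from $v$, killing it at rate $q_u$ while it is at $u$. Let $Y_v$ be the value of $y$ at the node where it dies, transported back to $v$ along the walk. Conditioning on the first step gives
\[
(d_v+q_v)\,\E Y_v=q_vy(v)+\sum_{e=(u,v)}w_e\psi_e\,\E Y_u,
\]
that is, $\E Y_v=(Ky)(v)$. For each $v$, run the walk with probability $1/\kappa$ and set $\Wal(y)(v)=\kappa Y_v$; otherwise set $\Wal(y)(v)=0$. A walk has at most $\kappa$ steps on average, so the expected time is $\mathcal O(n)$.

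Let $P_{vu}$ be the probability that the walk from $v$ dies at $u$. This is the matrix $K$ of the trivial connection of rank one, so $q_vP_{vu}=q_uP_{uv}$. Hence $\E\|\Wal(y)\|^2=\kappa\sum_{u,v}q_vP_{vu}|y(u)|^2=\kappa\|y\|^2$. \qed

\section{Proofs for Section \ref{sect:estimators}}
\label{app:estimators}

We apply Proposition \ref{prop:routines} conditionally on the past of each call. The errors of distinct calls to $\Mul$ are martingale differences, hence orthogonal. Square integrability follows by induction from the bounds of that proposition. We write $\rms(X)=(\E\|X\|^2)^{1/2}$.

\subsection{Proof of Proposition \ref{prop:coarse}}

\emph{Unbiasedness.} At scale $i$, let $\xi_j=\Mul_k(x_j)-\Delta x_j$, $\Xi_i=\sum_{j<J}\xi_j$ and $z_i=\rho_J$. Summing the updates gives
\begin{equation}
\label{eq:scale}
z_i=y_i-A_{s_i}X_i-\Xi_i,\qquad y_{i+1}=y_i-(I+\Delta)X_i-\Xi_i .
\end{equation}
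Apply $K$ to the second identity and sum over $i$. We obtain
\begin{equation}
\label{eq:error}
\Rel(b)-Kb=-\sum_iK\Xi_i+\big(\Wal(y_{i_*+1})-Ky_{i_*+1}\big),
\end{equation}
and every term on the right is centered.

\medskip
\emph{One scale.} Fix $i$, and let $s=s_i$ and $\alpha_i=\rms(y_i)/s_i$. Let $R_j=\E\|\rho_j\|_{A_s^{-1}}^2$, so that $R_0\le s\alpha_i^2$. By Proposition \ref{prop:routines}b),
\[
\E\|x_j-A_s^{-1}\rho_j\|_{A_s}^2\le R_j/16,\qquad\text{hence}\qquad\E\|x_j\|_{A_s}^2\le2R_j .
\]
We have $\rho_{j+1}=A_s(A_s^{-1}\rho_j-x_j)-\xi_j$ and $A_s^{-1}\preceq K$. The first bound on $\Mul_k$ then gives
\[
R_{j+1}\le\Big(\frac1{16}+\frac2k\Big)R_j\le\frac{R_j}4 .
\]
It follows that $\sum_j\E\|x_j\|^2\le\frac2s\sum_jR_j\le3\alpha_i^2$. Since $s\le4\kappa$, we also get $\E\|z_i\|^2\le2\kappa sR_J\le32\kappa^34^{-J}\alpha_i^2$. By the second bound on $\Mul_k$ and the choice of $k$ and $J$,
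\begin{equation}
\label{eq:small}
\rms(K\Xi_i)\le\eta\alpha_i,\qquad\sqrt\kappa\,\rms(z_i)\le\eta\alpha_i .
\end{equation}

\medskip
\emph{From one scale to the next.} Let $P_i=(s_i-1)A_{s_i}^{-1}$. Substituting the value of $X_i$ from \eqref{eq:scale} in $y_{i+1}=z_i+(s_i-1)X_i$ gives
\[
y_{i+1}=P_i(y_i-\Xi_i)+(I-P_i)z_i .
\]
The operator $P_i$ commutes with $K$, and satisfies $0\preceq P_i\preceq I$ and $P_i\preceq s_iK$. In particular $\|P_ix\|\le s_i\|Kx\|$ for all $x$. Put $\omega_i=\rms(Ky_i)$. For $i<i_*$, \eqref{eq:small} and $s_i=2s_{i+1}$ give
\[
\omega_{i+1}\le\omega_i+2\eta\alpha_i,\qquad\alpha_{i+1}\le2\omega_i+3\eta\alpha_i .
\]
Here $\omega_0=\|Kb\|$, and $\alpha_0\le\omega_0$ because $\|b\|\le2\kappa\|Kb\|\le s_0\|Kb\|$. By induction, for all $i\le i_*$,
\[
\omega_i\le(1+6\eta i)\,\omega_0\le1.06\,\omega_0,\qquad\alpha_i\le3\omega_0 .
\]

Since $s_{i_*}=1$, we have $y_{i_*+1}=z_{i_*}$. By \eqref{eq:small} and Proposition \ref{prop:routines}c), each of the $i_*+2$ terms in \eqref{eq:error} has $\rms$ at most $3\eta\omega_0$. Their sum has $\rms$ at most $\omega_0/4$, as claimed. There are $\mathcal O(\ell^2)$ calls and $k=\mathcal O(\ell^2)$, which gives the time bound. \qed

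\subsection{Proof of Theorem \ref{thm:main}}

Let $\Gamma=\Delta A_\sigma^{-1}\preceq I$, $\Phi=\min(\|f_o\|_\Gamma^2,\beta\|f_o\|^2)$ and $\epsilon_j=\E\|f_j-f_o\|^2$. Consider round $j$ of \eqref{eq:refine}. Write $y=f_{j-1}$, let $\xi$ be the sum of the errors of the two calls to $\Mul_{k_j}$, and put $\mathcal V=\E\|K\xi\|^2$. Then $Kb=f_o-y-K\xi$, so
\[
f_j-f_o=-K\xi+\big(\Rel(b)-Kb\big).
\]
Both terms are centered, which proves that $\check f$ is unbiased. By orthogonality and Proposition \ref{prop:coarse},
\begin{equation}
\label{eq:round}
\epsilon_j\le\mathcal V+\tfrac1{16}(\epsilon_{j-1}+\mathcal V).
\end{equation}

We bound $\mathcal V$ in two ways. Let $h_o=\sigma A_\sigma^{-1}y$. Completing the square gives, for every vector $h'$,
\begin{equation}
\label{eq:square}
\|y-h'\|^2+\tfrac1\sigma\|h'\|_\Delta^2=\|y\|_\Gamma^2+\tfrac1\sigma\|h'-h_o\|_{A_\sigma}^2 .
\end{equation}
Taking $h'=h_o$ shows that $\frac1\sigma\|h_o\|_\Delta^2\le\|y\|_\Gamma^2$. So Proposition \ref{prop:routines}b) yields
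\begin{equation}
\label{eq:split}
\E\|h-h_o\|^2\le\tfrac1\sigma\E\|h-h_o\|_{A_\sigma}^2\le\tfrac1{16}\E\|y\|_\Gamma^2 .
\end{equation}

First apply the energy bound on $\Mul_{k_j}$ to $h$, using $K^2\preceq K$, and apply the other bound to $y-h$. By \eqref{eq:square} and \eqref{eq:split},
\[
k_j\mathcal V\le\E\big(\tfrac1\sigma\|h\|_\Delta^2+\|y-h\|^2\big)\le2\,\E\|y\|_\Gamma^2\le4\|f_o\|_\Gamma^2+4\epsilon_{j-1}.
\]
Next apply the second bound to both vectors. Since $0\preceq\sigma A_\sigma^{-1}\preceq I$, we have $\|h_o\|^2+\|y-h_o\|^2\le\|y\|^2$. Therefore
\[
k_j\mathcal V\le\beta\,\E\big(2\|y\|^2+4\|h-h_o\|^2\big)\le3\beta\,\E\|y\|^2\le6\beta\|f_o\|^2+6\epsilon_{j-1}.
\]
Together these give $k_j\mathcal V\le6(\Phi+\epsilon_{j-1})$. As $k_j\ge40$, \eqref{eq:round} becomes
\[
\epsilon_j\le\frac7{k_j}\Phi+\frac14\epsilon_{j-1}.
\]

The initial error is $\epsilon_0=\|\Delta f_o\|^2$. Every eigenvalue $\lambda$ of $\Delta$ satisfies
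\[
\lambda^2\le6\kappa^2\frac\lambda{\lambda+\sigma}\qquad\text{and}\qquad\lambda^2\le8\kappa^3\frac\lambda{(1+\lambda)^2}\le8\kappa^3\nu\le8\kappa^3rn\beta .
\]
Hence $\epsilon_0\le8rn\kappa^3\Phi$, and
\[
\epsilon_{j_*}\le\sum_{j=1}^{j_*}4^{j-j_*}\frac{7\Phi}{40m2^{j-j_*}}+4^{-j_*}\epsilon_0\le\frac{7\Phi}{20m}+\frac\Phi{2m}\le\frac\Phi m .
\]

Round $j$ takes expected time $\mathcal O(k_jU)+U\ell^{\mathcal O(1)}$. We have $\sum_jk_j=\mathcal O(m+j_*)$ and $j_*=\mathcal O(\ell+\log m)$. Since $\ell^c\log m\le\ell^{2c}+\log^2m$, the total is $\mathcal O(U(m+\ell^{\mathcal O(1)}))$. Finally, $\Gamma=I-K$ when $\sigma=1$, so that $\|f_o\|_\Gamma^2=\langle g,(K^2-K^3)g\rangle$. \qed

\section{Proofs for Section \ref{sect:cost}}
\label{app:cost}

\subsection{Proof of Corollary \ref{cor:relative}}

The first claim is Theorem \ref{thm:main}, since $U\le2\kappa\tau$ and $\tau\beta=\nu$. On a $d$-regular graph take $\kappa=1+d/q$. The killed walk makes $d/q$ moves on average, and each move leads to a given node with probability at most $1/d$. The walk therefore visits any given node at most $1+1/q$ times on average, and dies there with probability at most $(1+1/q)/\kappa$. By the Feynman--Kac formula, this number bounds the norm of each diagonal block of $K$. So $\kappa\tau\le rn(1+1/q)$. \qed

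\subsection{Proof of Proposition \ref{prop:lower}}

\emph{An inequality for one signal.} Fix $f$, and let $g=(I+\Delta)f$ and $c_e=w_e\|KB_e^\dagger B_ef\|^2$, both computed at $w^0$. We claim that there are $t_v\ge0$ with
\begin{equation}
\label{eq:cr}
\sum_vd_vt_v\le N,\qquad\sum_e\frac{c_e}{t_e}\le\varepsilon\|f\|^2,
\end{equation}
where $0/0=0$. Let $\phi(w)$ be the solution for the input $g$ and the weights $w$. Its derivative in $w_e$ is $\partial_e\phi=-KB_e^\dagger B_e\phi$, with $K$ taken at $w$.

In a run of the estimator $X$, let $\theta_v$ be the total holding time at $v$, let $\theta_e=\theta_u+\theta_v$, and let $N_e$ count the steps that return $e$. The transcript, internal randomness included, has density $\prod_ew_e^{N_e}e^{-w_e\theta_e}$ with respect to a measure that does not depend on $w$. The scores are $Z_e=N_e/w_e-\theta_e$.

A step at $v$ with holding time $\theta$ adds $\mathbf 1_{\{e\text{ returned}\}}/w_e-\theta$ to $Z_e$, for each $e\ni v$. Given the past, these increments are centered. They are uncorrelated with variances $1/(w_ed_v)$, because $\E\theta=1/d_v$ and $\E\theta^2=2/d_v^2$. The number of steps has finite mean, so optional stopping gives
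\[
\E_wZ_e=0,\qquad\E_w(Z_eZ_{e'})=\mathbf 1_{e=e'}\,\frac{\E_w\theta_e}{w_e},\qquad\sum_vd_v\,\E_w\theta_v\le N .
\]

Now draw the $w_e$ independently, with smooth densities $\pi_e$ of finite Fisher information, supported in a small box around $w^0$. Let $Y_e=\pi_e'(w_e)/\pi_e(w_e)$. Integrating by parts in $w_e$, for each fixed transcript, gives
\begin{equation}
\label{eq:parts}
\E\big[(X-\phi(w))(Z_e+Y_e)\big]=\E\,\partial_e\phi(w).
\end{equation}
Fubini's theorem applies because both factors are square integrable. If $X$ is unbiased, $Y_e$ contributes nothing to \eqref{eq:parts}. Bessel's inequality for the orthogonal family $(Z_e)$ then gives
\[
\sum_e\frac{\|\E\,\partial_e\phi\|^2}{\E(\theta_e/w_e)}\le\E\|X-\phi\|^2\le\varepsilon\,\E\|\phi\|^2 .
\]
Shrink the box to $w^0$, along a subsequence on which the bounded numbers $\E\theta_v$ converge. Their limits $t_v$ satisfy \eqref{eq:cr}.

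For biased estimators, suppose that $\varepsilon N\to N'<\infty$ along a sequence $\varepsilon\to0$. Use the orthogonal family $(Z_e+Y_e)$ instead, which adds the constant $\E Y_e^2$ to each denominator. Divide the inequality by $\varepsilon$. Let $\varepsilon\to0$ and then shrink the box, taking subsequential limits of $\varepsilon\,\E\theta_v$. This gives \eqref{eq:cr} with $(N,\varepsilon)$ replaced by $(N',1)$, and the rest of the proof is the same.

\medskip
\emph{A hard signal.} Let $\nu_e=w_e\tr(B_eK^2B_e^\dagger)>0$, so that $\sum_e\nu_e=\nu$. Choose $\mu\ge0$ with $\sum_vq_v\mu_v=1$ that maximizes $\sum_e\nu_e\log\mu_e$, where $\mu_e=\mu_u+\mu_v$. All the $\mu_e$ are positive. For a nonzero $t\ge0$, the derivative of this function in the direction $t/\sum_vq_vt_v-\mu$ is nonpositive. Hence, for all $t\ge0$,
\[
\sum_e\frac{\nu_et_e}{\mu_e}\le\nu\sum_vq_vt_v\le\frac\nu{\kappa_0}\sum_vd_vt_v .
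\]
Combining this with \eqref{eq:cr} through the Cauchy--Schwarz inequality, we find that \emph{every} $f$ satisfies
\begin{equation}
\label{eq:everyf}
\sum_e\sqrt{\frac{c_e\nu_e}{\mu_e}}\le\|f\|\sqrt{\frac{\varepsilon\nu N}{\kappa_0}} .
\end{equation}

Take $f(v)=\sqrt{\mu_v}\,\zeta_v$, where the $\zeta_v$ are independent standard complex Gaussian vectors of $\C^r$. Then $\E\|f\|\le\sqrt r$. Moreover $B_ef/\sqrt{\mu_e}$ is a standard Gaussian vector, so $c_e$ has the law of $\mu_e\nu_e\sum_{i\le r}a_i|z_i|^2$, with $a_i\ge0$, $\sum_ia_i=1$ and $z_i$ standard complex Gaussians. By concavity of the square root,
\[
\E\sqrt{c_e}\ge\sqrt{\mu_e\nu_e}\;\E|z_1|=\tfrac{\sqrt\pi}2\sqrt{\mu_e\nu_e}.
\]
Taking expectations in \eqref{eq:everyf} gives $\frac{\sqrt\pi}2\nu\le\sqrt{r\varepsilon\nu N/\kappa_0}$, which is the claim. \qed

\subsection{Proof of Proposition \ref{prop:worst}}

Take $g\equiv1$, and let each $\psi_e$ equal $-1$ independently with probability $\alpha=q/(100d)$. By the Feynman--Kac formula, the solution takes values in $[-1,1]$. So $\varepsilon$-accuracy implies $\E|X-f_o|^2\le\varepsilon n$. Suppose that the algorithm reads at most $nd/4=|E|/2$ signs on average.

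For $e=(u,v)$, let $f^\pm$ be the solutions obtained by forcing $\psi_e=\pm1$. Let $F$ and $F^\pm$ be the sums of $f_o$ and $f^\pm$ over the clique containing $e$. The resolvent identity gives
\[
F^+-F^-=\frac2q\,\delta_e,\qquad\delta_e=f^+(u)f^-(v)+f^+(v)f^-(u)\le2 .
\]
On average, the killed walk crosses negative edges other than $e$ at most $\alpha d/q=0.01$ times. By the count of visits in the proof of Corollary \ref{cor:relative}, it crosses $e$ at most $2(1+1/q)/(d+q)\le4/(qd)\le0.01$ times on average. Hence $\E(1-f^\pm(u))\le0.04$, and likewise at $v$. Since $1-xy\le(1-x)+(1-y)$ for $x,y\le1$, we get $\E(2-\delta_e)\le0.16$.

Let $\mathcal T$ be the transcript. By Markov's inequality, $\E(\delta_e\mid\mathcal T)\ge1$ with probability at least $0.84$. On average, at least $0.34|E|$ edges are therefore unread and satisfy $\E(\delta_e\mid\mathcal T)\ge1$. Given $\mathcal T$, the unread signs keep their product law. So Bessel's inequality gives, on each clique,
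\[
\operatorname{Var}(F\mid\mathcal T)\ge\alpha(1-\alpha)\sum_{e\text{ unread}}\Big(\frac2q\,\E(\delta_e\mid\mathcal T)\Big)^2 .
\]
The squared error on a clique is at least the squared error on $F$ divided by $d+1$. Summing over the cliques,
\[
\E|X-f_o|^2\ge\frac{\alpha(1-\alpha)}{d+1}\cdot\frac4{q^2}\cdot0.34\,\frac{nd}2>\frac n{200qd}\ge\varepsilon n,
\]
which is a contradiction. \qed

\end{document}
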